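\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\tens}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\matr}[1]{\boldsymbol{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{{\sf T}}
\newcommand{\eqdef}{\stackrel{\sf def}{=}}
\newcommand{\ON}[1]{\mathcal{O}_{#1}}
\newcommand{\Q}{\matr{Q}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\begin{center}
{\large\bf Critical exponents of the proximal term in Jacobi-type algorithms\\ for low rank orthogonal approximation of symmetric tensors}
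\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
In this paper, we determine how weak the proximal term can be in the Jacobi-type algorithm of Li, Usevich and Comon for the low rank orthogonal approximation of symmetric tensors. Their global convergence theorem penalizes a rotation angle $\theta$ by a term comparable to $\theta^2$. We consider penalties that behave like $|\theta|^q$ with $q\ge2$. Under the gradient based ordering, we prove that all runs converge, for all tensors of all orders, if and only if $q\le4$. Under the cyclic ordering, this holds if and only if $q=2$. Beyond these thresholds, we construct tensors of dimension $5$ and of an even order depending on $q$, together with starting points, for which the rank-one iterates accumulate at every point of a circle. Order $8$ is enough when $q\ge5$. For the gradient based ordering we also show that a {\L}ojasiewicz exponent $\zeta$ of the cost function guarantees convergence for $q<4+6\zeta/(1-2\zeta)$, and that this range is exact for $\zeta=1/8,1/14,1/20,\ldots$

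\medskip\hrule

\section{Introduction}

Approximating a symmetric tensor by a short sum of mutually orthogonal rank-one terms is a basic task of multilinear algebra \cite{CS09}, with Independent Component Analysis as its best known application \cite{Com94}. Jacobi-type algorithms treat it one plane rotation at a time. Each rotation improves the approximation, but it is much harder to know whether the iterates settle at a single point.

The usual remedy is to subtract a proximal term from the function that determines the rotation angle. This term makes a convergence proof possible. It also biases the rotations, and so one would like it to be as small as possible near the angle zero.

\textbf{Notation.}
We follow the notation of \cite{LUC19}. The orthogonal group of size $n$ is $\ON{n}$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For a real symmetric tensor $\tens{A}$ of order $d\ge3$ and dimension $n$, we write $\tens{A}(\bx)=\langle\tens{A},\bx\otimes\cdots\otimes\bx\rangle$. Every homogeneous polynomial of degree $d$ is of this form. Right multiplication by the Givens rotation $\matr{G}^{(i,j,\theta)}$ replaces the columns $\matr{q}_i,\matr{q}_j$ of a matrix by $\cos\theta\,\matr{q}_i+\sin\theta\,\matr{q}_j$ and $\cos\theta\,\matr{q}_j-\sin\theta\,\matr{q}_i$. For nonnegative quantities, $A\lesssim B$ means $A=O(B)$.

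\textbf{Problem statement.}
Let $1\le p\le n$. Finding a best rank-$p$ orthogonal approximation of $\tens{A}$ amounts to maximizing
\begin{equation}\label{eq-cost}
f(\Q)\eqdef\sum_{i=1}^p\tens{A}(\matr{q}_i)^2,\qquad \Q=[\matr{q}_1,\ldots,\matr{q}_n]\in\ON{n},
\end{equation}
see \cite[Section 2]{LUC19}. The JLROA-GP algorithm of Li, Usevich and Comon \cite{LUC19} selects a pair $(i,j)$ that carries a fixed share of the gradient, and then maximizes $f(\Q\matr{G}^{(i,j,\theta)})-\delta\gamma(\theta)$ over $\theta$. They prove that the iterates always converge when $\gamma$ is a $C^2$ function comparable to $\theta^2$ \cite[Theorem 5.1]{LUC19}. We ask how far this assumption can be relaxed.

\begin{definition}\label{def-exponent}
Let $q\ge2$. A $C^2$ function $\gamma$ on $[-\pi/2,\pi/2]$ has \emph{exponent $q$} if $\gamma(0)=\gamma'(0)=0$ and there are $c_1,c_2>0$ such that
\[
\gamma(\theta)\ge c_1|\theta|^q\quad\text{and}\quad|\gamma''(\theta)|\le c_2|\theta|^{q-2}\quad\text{for all }\theta.
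\]
\end{definition}

Examples are $|\theta|^q$ and $|\sin\theta|^q$. The penalties in \cite{LUC19} are those of exponent $2$.

The gradient based ordering is due to Ishteva, Absil and Van Dooren \cite{IAV13}. Without a proximal term, it is known to give convergence for $d=3$ and $p=n$ \cite{LUC18}. Convergence results under conditions on an accumulation point are in \cite{LUC19,ULC20}, and open cases are listed in \cite{LUC20}. A quadratic proximal term was combined with the cyclic ordering in \cite[Section 6]{LUC18}. Later proximal or safeguarded variants can be found in \cite{SLN23,LCDU26}. The proximal analyses in \cite{LUC18,LUC19} rest on an increase of the cost proportional to the squared step, as does the general theory of \cite{ABS13}. To our knowledge, it has not been decided whether quadratic growth is needed.

On the negative side, Powell \cite{Pow73} showed that coordinate descent can cycle. Nonconvergent descent sequences for smooth functions were given by Absil, Mahony and Andrews \cite{AMA05}, and for smooth convex functions by Bolte and Pauwels \cite{BP22}. The functions in those examples are not analytic, whereas \eqref{eq-cost} is a polynomial.

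\textbf{Contribution.}
We write JLROA-PC for the proximal algorithm with the cyclic ordering. Our main result is the following.

\begin{theorem}\label{thm-main}
Let $\delta>0$, let $\gamma$ have exponent $q\ge2$, and let $n\ge p+4$.
\begin{itemize}
\item[(i)] Every run of JLROA-GP converges, for every order $d$, tensor $\tens{A}$ and starting point, if and only if $q\le4$.
\item[(ii)] The same statement holds for JLROA-PC if and only if $q=2$.
\end{itemize}
The two ``if'' parts hold for all $1\le p\le n$.
\end{theorem}

It is obtained from three more precise results.
\begin{itemize}
\item[$\bullet$] JLROA-GP converges whenever $q<4+6\zeta/(1-2\zeta)$, where $\zeta$ is a {\L}ojasiewicz exponent of $f$ at the limiting cost value (Theorem \ref{thm-conv}).
\item[$\bullet$] For each even $m\ge2$ and each $q\ge4+2/m$, there is a run of JLROA-GP with $(d,n,p)=(4m,5,1)$ that spirals towards a circle of maximizers (Theorem \ref{thm-GP}). Here $\zeta=1/(3m+2)$, so the preceding range is exact for these $\zeta$, including at its endpoint.
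\item[$\bullet$] Under the cyclic ordering such spirals exist already for $2<q\le4$, in a sufficiently large even order (Theorem \ref{thm-PC}).
\end{itemize}
The ``if'' part of (ii) is essentially \cite[Theorem 6.2]{LUC18}. We recall its proof in Proposition \ref{prop-PC}.

\textbf{Organization.}
Section \ref{sec-alg} describes the two algorithms. Section \ref{sec-conv} contains the convergence results. In Section \ref{sec-GP}, we develop a method for constructing spiralling runs and apply it to JLROA-GP. In Section \ref{sec-PC}, the same method is applied to JLROA-PC.

\section{Proximal Jacobi-type algorithms}\label{sec-alg}

\subsection{Algorithm description}

Let $\mathcal{C}=\{(i,j):1\le i<j\le n,\ i\le p\}$ and $\Q_0\in\ON{n}$. Iteration $k\ge1$ consists of three steps.
\begin{enumerate}
\item Select $(i_k,j_k)\in\mathcal{C}$, and let $h_k(\theta)\eqdef f(\Q_{k-1}\matr{G}^{(i_k,j_k,\theta)})$.
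\item Find a maximizer $\theta_k$ of $h_k-\delta\gamma$ on $[-\pi/2,\pi/2]$, of smallest modulus in case of a tie.
\item Set $\Q_k=\Q_{k-1}\matr{G}^{(i_k,j_k,\theta_k)}$.
\end{enumerate}
In \emph{JLROA-PC}, the pairs run through $\mathcal{C}$ periodically in lexicographic order. In \emph{JLROA-GP}, a number $0<\varepsilon\le2/n$ is fixed, and any pair with
\begin{equation}\label{eq-rule}
|h_k'(0)|\ge\varepsilon\|\grad f(\Q_{k-1})\|
\end{equation}
may be selected, where $\grad f$ is the Riemannian gradient. A \emph{run} is any sequence $\{\Q_k\}$ produced in this way. For $\delta=0$, these are the JLROA-C and JLROA-G algorithms of \cite{LUC19}.

Let $\partial_{ij}f(\Q)$ be the derivative of $f(\Q\matr{G}^{(i,j,\theta)})$ at $\theta=0$. The tangent vectors of these curves form an orthogonal basis of the tangent space, and each has norm $\sqrt2$. Since $\partial_{ij}f=0$ for $p<i<j$, we have
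\begin{equation}\label{eq-grad}
\|\grad f(\Q)\|^2=\frac12\sum_{(i,j)\in\mathcal{C}}(\partial_{ij}f(\Q))^2.
\end{equation}

\subsection{{\L}ojasiewicz exponents}

Along every run, $f(\Q_k)$ is nondecreasing and tends to a limit $f_*$.

\begin{definition}
A number $\zeta\in(0,1/2]$ is a \emph{{\L}ojasiewicz exponent of $f$ at the level $f_*$} if there is $\kappa>0$ such that
\begin{equation}\label{eq-loj}
\|\grad f(\Q)\|\ge\kappa|f(\Q)-f_*|^{1-\zeta}\quad\text{whenever }|f(\Q)-f_*|\le\kappa.
\end{equation}
\end{definition}

Such an exponent always exists. Indeed, the {\L}ojasiewicz gradient inequality gives a bound of this form near each point of the compact set $\{f=f_*\}$ (see \cite[Lemma 5.2]{LUC18}), and finitely many of these neighborhoods cover the set.

\section{JLROA-GP algorithm and its convergence}\label{sec-conv}

The aim of this section is the following theorem. Implicit constants in this section may depend on $f$, $f_*$, $\zeta$ and the parameters of the algorithm, but not on $k$.

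\begin{theorem}\label{thm-conv}
Let $\delta>0$ and let $\gamma$ have exponent $q\ge2$. Consider a run of JLROA-GP, and let $\zeta$ be a {\L}ojasiewicz exponent of $f$ at the level $f_*=\lim f(\Q_k)$. Suppose that
\begin{equation}\label{eq-range}
q<4+\frac{6\zeta}{1-2\zeta},
\end{equation}
where the right-hand side is $+\infty$ for $\zeta=1/2$. Then $\sum_k|\theta_k|<\infty$, and $\Q_k$ converges to a stationary point of $f$. In particular, every run converges if $q\le4$.
\end{theorem}

\subsection{A lemma on one rotation}

A rotation can be long and yet gain little when $h_k$ has two peaks of almost the same height. A cubic polynomial cannot have two peaks, so this effect is limited by the quartic Taylor remainder.

\begin{lemma}\label{lem-step}
Let $\delta>0$ and let $\gamma$ have exponent $q$. Put $\alpha=|\theta_k|$, $g=|h_k'(0)|$ and $\Delta=h_k(\theta_k)-h_k(0)$. For any choice of the pair,
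\begin{equation}\label{eq-step}
\alpha^q\lesssim\Delta,\qquad g\lesssim\alpha,\qquad (g\alpha)^2\lesssim\Delta(\Delta+\alpha^4).
\end{equation}
\end{lemma}

\begin{proof}
The first four derivatives of $h_k$ are bounded uniformly in $k$, because $\ON{n}$ is compact. Comparing $\theta_k$ with $0$ gives $\Delta\ge\delta\gamma(\theta_k)\ge\delta c_1\alpha^q$. If $\alpha>\pi/4$, then $\Delta\gtrsim1$ and the other two bounds are clear. Let $\alpha\le\pi/4$. Then $h_k'(\theta_k)=\delta\gamma'(\theta_k)=O(\alpha)$, and so $g\lesssim\alpha$.

For the last bound we may assume that $\alpha>0$. Define $H(\tau)=h_k(\tau\theta_k)-h_k(0)$ on $[-1,2]$. Then $H(0)=0$ and $H(1)=\Delta$. By the optimality of $\theta_k$,
\begin{equation}\label{eq-upper}
H(\tau)\le\Delta+\delta\gamma(\tau\theta_k)\le\Delta+O(\alpha^q)=O(\Delta).
\end{equation}
Let $H_3$ be the cubic Taylor polynomial of $H$ at $0$. The difference $H-H_3$ and its second derivative are $O(\alpha^4)$. Like every polynomial of degree at most $3$, $H_3$ satisfies
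\[
H_3(-1)+16H_3(1/2)+H_3(2)=9H_3(0)+9H_3(1).
\]
The right-hand side is $O(\Delta+\alpha^4)$ in modulus. By \eqref{eq-upper}, each term on the left is bounded above by $O(\Delta+\alpha^4)$. Hence all five values are $O(\Delta+\alpha^4)$ in modulus, and so are the coefficients of $H_3$. It follows that $|H''|\lesssim\Delta+\alpha^4$.

Now Taylor's formula and \eqref{eq-upper} give, for $0<\tau\le1$,
\[
g\alpha\tau\le\max\{H(\tau),H(-\tau)\}+O\big(\tau^2(\Delta+\alpha^4)\big)\le O\big(\Delta+\tau^2(\Delta+\alpha^4)\big).
\]
The choice $\tau^2=\Delta/(\Delta+\alpha^4)$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm-conv}}

\begin{proof}[Proof of Theorem \ref{thm-conv}]
\textbf{Step 1.} Let $\nu=\max\{1,2(q-1)/(q+2)\}$. We show that, in the notation of Lemma \ref{lem-step},
\begin{equation}\label{eq-nu}
\alpha g^\nu\lesssim\Delta.
\end{equation}
If $q\le4$ or $\alpha^4\le\Delta$, then \eqref{eq-step} gives $g\alpha\lesssim\Delta$. This implies \eqref{eq-nu}, since $g$ is bounded. Otherwise \eqref{eq-step} gives $g\lesssim\alpha\sqrt\Delta\lesssim\Delta^{(q+2)/(2q)}$. Then $g^\nu\lesssim\Delta^{1-1/q}$, and we multiply by $\alpha\lesssim\Delta^{1/q}$.

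\textbf{Step 2.} We conclude by the usual summation argument \cite{AMA05}. Condition \eqref{eq-range} says that $\beta\eqdef\nu(1-\zeta)<1$. Let $E_k=f_*-f(\Q_k)$. If some $E_k$ is zero, all later angles vanish by \eqref{eq-step}. Otherwise \eqref{eq-rule}, \eqref{eq-loj} and \eqref{eq-nu} give, for large $k$,
\[
|\theta_k|\lesssim\frac{E_{k-1}-E_k}{E_{k-1}^{\beta}}\le\int_{E_k}^{E_{k-1}}E^{-\beta}\,dE.
\]
Thus $\sum_k|\theta_k|<\infty$, and $\Q_k$ converges because $\|\Q_k-\Q_{k-1}\|\le\sqrt2|\theta_k|$. The limit is stationary, since $\|\grad f(\Q_{k-1})\|\lesssim|\theta_k|$ by \eqref{eq-rule} and \eqref{eq-step}.
\end{proof}

\begin{remark}
(i) The proof only uses that $f$ is real analytic. It therefore also applies to the cost functions of \cite{IAV13,LUC18}.\\
(ii) After a small rotation, the derivative in the rotated plane equals $\delta\gamma'(\theta_k)$. It is proportional to $\theta_k$ for $\gamma=\theta^2$, and to $\theta_k^3$ for $\gamma=\theta^4$. The quartic penalty thus leaves a much smaller residual, with the same convergence guarantee.
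\end{remark}

\begin{proposition}[cf. {\cite[Theorem 6.2]{LUC18}}]\label{prop-PC}
If $\delta>0$ and $\gamma$ has exponent $2$, then every run of JLROA-PC converges to a stationary point.
\end{proposition}

\begin{proof}
Consider a sweep through $\mathcal{C}$ that starts at $\Q$. Let $S$ be the sum of the moduli of its angles, and let $\Delta$ be its total gain. By \eqref{eq-step}, $S^2\lesssim\Delta$. Moreover, each $\partial_{ij}f$ is $O(S)$ at some iterate of the sweep, and hence at $\Q$. By \eqref{eq-grad}, $\|\grad f(\Q)\|\lesssim S$, and so $S\|\grad f(\Q)\|\lesssim\Delta$. Step 2 above now applies to the sweeps, with $\nu=1$.
\end{proof}

\section{Nonconvergence of JLROA-GP algorithm}\label{sec-GP}

In this section we prove that the range in Theorem \ref{thm-conv} cannot be enlarged. We say that a run \emph{spirals} if $\theta_k\to0$ and the set of accumulation points of the first column of $\Q_k$ is a great circle.

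\begin{theorem}\label{thm-GP}
Let $m\ge2$ and $d\ge4m$ be even, let $n\ge p+4$ and $\delta\ge0$, and let $\gamma$ have exponent $q\ge4+2/m$. There exist a symmetric tensor $\tens{A}$ of order $d$ and $\Q_0\in\ON{n}$ with the following properties.
\begin{itemize}
\item[(i)] The run of JLROA-PC from $\Q_0$ spirals.
\item[(ii)] Once the iterations with $\theta_k=0$ are removed, it is a run of JLROA-GP for every $\varepsilon\le2/n$.
\item[(iii)] If $(n,p)=(5,1)$, then $f_*=\max f$, and $1/(3m+2)$ is a {\L}ojasiewicz exponent of $f$ at this level.
\end{itemize}
\end{theorem}

For $\zeta=1/(3m+2)$, the right-hand side of \eqref{eq-range} equals $4+2/m$. The proof of the theorem is given in Section \ref{subsec-proof}.

\subsection{Reduction to three variables}\label{subsec-red}

Let $(n,p)=(5,1)$. Let $F\ge0$ be a polynomial in $\bw=(y,z,r)\in\RR^3$ of degree at most $d$, with $F(-\bw)=F(\bw)$ and $d$ even. Let $0<\eta\le1/100$, and choose $0<c\le1$ such that $cF\le1$ for $\|\bw\|\le3/\eta$. We define $\tens{A}$ by
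\begin{equation}\label{eq-tensor}
\tens{A}(\bx)=L\big(1-cF(\bw)\big)\quad\text{for unit vectors }\bx=(\bx',\eta\bw)\in\RR^2\times\RR^3.
\end{equation}
This does define a form of degree $d$, since each monomial has even degree and can be multiplied by a power of $\|\bx\|^2$. The constant $L>0$ is taken so large that
\begin{equation}\label{eq-rho}
\rho(t)\eqdef\frac{\delta\gamma(\eta t)}{2cL^2}\quad\text{satisfies}\quad|\rho''(t)|\le\eta|t|^{q-2}.
\end{equation}

Write the last three rows of $\Q$ as $[\eta\bw,\bv_+,\bu_+,\bv_-,\bu_-]$. We call the last four of these vectors the \emph{directions}. Let $\be$ be the direction in column $j$. A rotation of the pair $(1,j)$ by the angle $\theta=\eta t$ replaces $\bw$ and $\be$ by
\begin{equation}\label{eq-update}
\bw(t)=\cos(\eta t)\,\bw+\frac{\sin(\eta t)}{\eta}\,\be,\qquad \be(t)=\cos(\eta t)\,\be-\eta\sin(\eta t)\,\bw.
\end{equation}
Put $\widetilde F=F-cF^2/2$, so that $f=L^2(1-2c\widetilde F)$. The algorithm chooses $t$ as a minimizer of
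\[
\Phi(t)\eqdef\widetilde F(\bw(t))+\rho(t),\qquad|\eta t|\le\pi/2.
\]
We call this the \emph{step from $\bw$ along $\be$}. It makes sense for all $\|\bw\|\le1$ and $\|\be\|\le2$, whether or not they come from an orthogonal matrix. In this range $\widetilde F$ is a strictly increasing function of $F$, and so every minimizer satisfies
\begin{equation}\label{eq-mono}
F(\bw(t))\le F(\bw)\quad\text{and}\quad\rho(t)\le F(\bw).
\end{equation}

The cyclic ordering splits into \emph{half-sweeps}. Half-sweep number $k\ge0$ has the sign $\sigma=(-1)^k$, and consists of a step along $\bv_\sigma$ followed by a step along $\bu_\sigma$. The directions will stay close to
\[
\bv_\sigma^0=\tfrac1{\sqrt2}(0,\sigma,1),\qquad\bu_\sigma^0=\tfrac1{\sqrt2}(-\sigma,0,0).
\]
Let $\Pi(y,z,r)=(z,r)$. We fix an integer $m\ge2$ and write $s=r^m$ from now on.

\begin{definition}\label{def-trap}
Two sets $\Omega_+,\Omega_-\subset\{r>0\}$ form a \emph{trap} if $\Omega_+$ contains points with arbitrarily small $r$, and there is $\bar r>0$ with the following property. Let $\bw\in\Omega_\sigma$ with $r\le\bar r$, and let
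\begin{equation}\label{eq-adm}
\|\bv-\bv_\sigma^0\|\le\eta,\qquad\|\bu-\bu_\sigma^0\|\le\eta,\qquad\|\Pi\bu\|\le\eta r.
\end{equation}
Then the step from $\bw$ along $\bv$ has a unique minimizer $t_1$, leading to a point $\bw_1$. The step from $\bw_1$ along $\bu$ has a unique minimizer $t_2$, leading to a point of $\Omega_{-\sigma}$ with last coordinate $\hat r$. Finally,
\begin{equation}\label{eq-trap}
\|\bw\|,\|\bw_1\|\le2r,\qquad0<|t_1|\le4rs,\qquad s\le t_2\le4s,\qquad\tfrac12rs\le r-\hat r\le3rs.
\end{equation}
\end{definition}

In a trap, a half-sweep travels a distance of order $s$ and decreases $\log r$ by an amount of the same order. The total distance is therefore infinite. The difficulty is the last condition in \eqref{eq-adm}, which becomes more restrictive as $r\to0$.

\subsection{Some lemmas}

\begin{lemma}\label{lem-spiral}
Suppose that a trap exists. Then there is $\Q_0\in\ON{5}$ such that the run of JLROA-PC spirals and $\bw\to0$. Each half-sweep of this run starts in $\Omega_\sigma$ with $r\le\bar r$, and its directions satisfy \eqref{eq-adm}.
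\end{lemma}

\begin{proof}
Fix $\bw_0\in\Omega_+$ with a sufficiently small last coordinate $r_0$.

\textbf{Step 1.} We construct a family of starting points. The matrix $\matr{D}^0=[\bv_+^0,\bu_+^0,\bv_-^0,\bu_-^0]$ has orthonormal rows, and $\Pi\bv_+^0,\Pi\bv_-^0$ is an orthonormal basis of $\RR^2$. Let
\[
\mathcal{B}=\{\ba=(\ba_+,\ba_-)\in\RR^2\times\RR^2:\ \|\ba_\pm\|\le r_0\}.
\]
Let $\matr{S}(\ba)$ be the skew-symmetric $4\times4$ matrix with the entry $\langle\Pi\bv_{\sigma'}^0,\ba_\sigma\rangle$ in the row of $\bv_{\sigma'}$ and the column of $\bu_\sigma$. Its entries linking the two $\bv$'s or the two $\bu$'s are zero. As initial directions, take the columns of
\[
\matr{D}(\ba)=(\matr{I}_3-\eta^2\bw_0\bw_0^\T)^{1/2}\,\matr{D}^0\exp\matr{S}(\ba).
\]
The matrix $[\eta\bw_0,\matr{D}(\ba)]$ has orthonormal rows, so it can be completed to an element of $\ON{5}$. The initial directions are within $O(r_0)$ of the columns of $\matr{D}^0$, and they satisfy
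\begin{equation}\label{eq-init}
\Pi\bu_\sigma=\ba_\sigma+O(r_0^2).
\end{equation}

\textbf{Step 2.} We run a modified iteration. Let $r_k$ be the last coordinate of $\bw$ at the start of half-sweep $k$, and let $s_k=r_k^m$. When computing $t_2$ and the new $\bw$, we replace the part $\Pi\bu_\sigma$ of $\bu_\sigma$ by its projection onto the disc of radius $\eta r_k$ about $0$. The stored directions are updated by the second formula in \eqref{eq-update}, without this projection.

As long as the first two conditions in \eqref{eq-adm} hold, the trap gives \eqref{eq-trap}. Then $\sum_{j\ge k}r_js_j\le2r_k$, and half-sweep $j$ changes each direction by at most
\[
\eta^2(16s_j^2+8r_js_j)\le9\eta^2r_js_j.
\]
Consequently,
\begin{equation}\label{eq-tail}
\text{from half-sweep $k$ on, each direction moves by at most }18\eta^2r_k\le\eta r_k/2.
\end{equation}
Since $r_0$ is small, induction shows that the first two conditions in \eqref{eq-adm} never fail. So the modified iteration is defined for all $k$ and all $\ba\in\mathcal{B}$.

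\textbf{Step 3.} We choose $\ba$ so that the modification has no effect. All minimizers are unique, and thus the iterates depend continuously on $\ba$. Since $r_k$ decreases, $kr_k^{m+1}\le2r_0$. Hence $r_k\to0$ uniformly in $\ba$. By \eqref{eq-tail}, the vectors $\Pi\bu_\sigma$ converge to limits $\matr{\ell}_\sigma(\ba)$ that are continuous in $\ba$. By \eqref{eq-init} and \eqref{eq-tail},
\[
\|\ba_\sigma-\matr{\ell}_\sigma(\ba)\|\le\eta r_0/2+O(r_0^2)\le r_0.
\]
Brouwer's theorem gives a fixed point of $\ba\mapsto\ba-(\matr{\ell}_+(\ba),\matr{\ell}_-(\ba))$ in $\mathcal{B}$. At this point $\matr{\ell}_\pm=0$, and \eqref{eq-tail} yields $\|\Pi\bu_\sigma\|\le\eta r_k/2$ in half-sweep $k$. The projection is never active, so we have obtained a run of JLROA-PC. By \eqref{eq-trap}, its angles and its points $\bw$ tend to zero.

\textbf{Step 4.} We show that this run spirals. Since $r_{k+1}\ge r_k(1-3s_k)$ and $r_k\to0$, we have $\sum_ks_k=\infty$. Let $\bx',\bu_\sigma'\in\RR^2$ be the upper parts of the first column and of the column containing $\bu_\sigma$. By orthogonality,
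\[
\|\bx'\|^2=1-\eta^2\|\bw\|^2,\quad\langle\bx',\bu'_\sigma\rangle=-\eta\langle\bw,\bu_\sigma\rangle,\quad\|\bu'_\sigma\|^2=1-\|\bu_\sigma\|^2,\quad\langle\bu'_+,\bu'_-\rangle=-\langle\bu_+,\bu_-\rangle.
\]
Put $\omega_\sigma=\det[\bx',\bu'_\sigma]$. For all signs $\sigma,\sigma'$ and at all times, we get
\[
\omega_\sigma\omega_{\sigma'}=\|\bx'\|^2\langle\bu'_\sigma,\bu'_{\sigma'}\rangle-\langle\bx',\bu'_\sigma\rangle\langle\bx',\bu'_{\sigma'}\rangle\ge0.4.
\]
As all angles are small, $\omega_+$ and $\omega_-$ keep one common sign throughout the run.

In a step along $\bu_\sigma$, the determinant of the old and the new $\bx'$ is $\omega_\sigma\sin(\eta t_2)$. So this step turns $\bx'$ by at least $\eta s_k/2$, always in the same sense. The steps along $\bv_\pm$ have a finite total angle. The polar angle of $\bx'$ is therefore unbounded, while its increments tend to zero and $\|\bx'\|\to1$. Thus the accumulation points of the first column form the unit circle of $\RR^2\times\{0\}$.
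\end{proof}

We now choose $F$. Let $m\ge2$ be even, $N=3m+2$, $\xi=y-r$ and $J=z^2-r^4-r^3\xi$. Define
\begin{equation}\label{eq-F}
F=B+\frac{16}{N}(r^N+z^N),\qquad B=(\xi^2-r^{2m})^2+r^{2m-4}J^2.
\end{equation}
This polynomial is even and nonnegative, and has degree $4m$. For $r,z>0$ it has two adjacent valleys, given by $J=0$ and $\xi=\pm s$. The steps along $\bv_\sigma$ will descend within one valley, and the steps along $\bu_\sigma$ will jump to the other one. Near the valley of sign $\sigma$ we use the coordinates
\[
X=\frac{\xi-\sigma s}{rs},\qquad Z=\frac{\sigma J}{2r^3s}.
\]

\begin{lemma}\label{lem-trap}
Let $F$ be as in \eqref{eq-F}, $\delta\ge0$ and $q\ge4+2/m$. If $\eta$ is small enough in terms of $m$, then the sets
\[
\Omega_\sigma=\{r>0,\ z>0,\ |X|\le0.01,\ |Z|\le0.02\}
\]
form a trap with $\bar r=\eta$. Moreover, at the start of each of the two steps in Definition \ref{def-trap}, the direction $\be$ of that step satisfies
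\begin{equation}\label{eq-share}
\langle\nabla F,\be\rangle^2\ge\tfrac18\|\nabla F\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Implicit constants depend only on $m$. We use throughout that $s/r\le r\le\eta$ and $r^N=r^2s^3$. For every small $r>0$, there is a point of $\Omega_+$ with $X=Z=0$. At any point with $0<r\le\eta$, $z>0$ and $|X|,|Z|\le2$, we have
\begin{equation}\label{eq-local}
z=r^2(1+O(r)),\qquad\|\bw\|\le\tfrac32r,\qquad B\lesssim r^2s^4.
\end{equation}

\textbf{Step 1.} We locate the global minimizers roughly. Consider a step from such a point along $\bv$ or $\bu$, and let $t$ be a minimizer. By \eqref{eq-mono} and \eqref{eq-local}, $|r(t)|\le2r$. The function $r^N+z^N$ is convex, its gradient at $\bw$ is $O(rs^3)$, and $\|\bw(t)-\bw\|\lesssim|t|$. So \eqref{eq-mono} also gives
\begin{equation}\label{eq-B}
B(\bw(t))\lesssim r^2s^4+rs^3|t|.
\end{equation}
The linear form $\xi$ has modulus at least $1/2$ on both $\bv$ and $\bu$, and thus $|\xi(t)|\ge|t|/\pi-2s$. If $|t|/s$ exceeded a large constant, we would have $B(\bw(t))\gtrsim t^4$, which contradicts \eqref{eq-B}. Hence $|t|\lesssim s$. Then $r(t)^m=s(1+O(r))$, and \eqref{eq-B} gives
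\begin{equation}\label{eq-rough}
B(\bw(t))\lesssim rs^4,\qquad\xi(t)=\pm s\,(1+O(\sqrt r)).
\end{equation}

In Steps 2 and 3, we confine $t$ to windows described by a variable $|\tau|\le C_0$, where $C_0\ge3$ depends only on $m$. On these windows, the remainders in our expansions obey the same bounds after one or two differentiations in $\tau$. This is seen from \eqref{eq-update}, since $F$ is a polynomial in $\bw(t)$. By \eqref{eq-rho} and $s^q\le r^2s^4$, the term $\rho$ and its first two $\tau$-derivatives are $O(\eta r^2s^4)$ there. Passing from $F$ to $\widetilde F$ multiplies differences of values by $1+O(r^N)$.

\textbf{Step 2.} Consider the step along $\bv$. Suppose that $\xi(t)$ is close to $-\sigma s$ in \eqref{eq-rough}. Then $t/s$ is close to $2\sqrt2\sigma$, and so $z(t)-z\ge s$. This gives $J(t)\gtrsim r^2s$ and $B(\bw(t))\gtrsim s^4$, contradicting \eqref{eq-rough}. Therefore $|\xi(t)+\sigma r(t)^m|\ge s$. On the other hand,
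\[
\xi(t)-\sigma r(t)^m=O(rs)-t\big(1/\sqrt2+O(\eta)\big).
\]
With \eqref{eq-B}, we obtain $s^2t^2\lesssim r^2s^4+rs^3|t|$, that is, $|t|\lesssim rs$.

On the window $t=\sqrt2\,rs\,\tau$, we have $\bw(t)=\bw+rs\,(\tau(0,\sigma,1)+O(\eta))$. It follows that
\begin{align*}
\xi(t)^2-r(t)^{2m}&=2\sigma rs^2\big(X-\tau+O(\eta)\big),\\
J(t)&=2\sigma r^3s\big(Z+\tau+O(\eta)\big),
\end{align*}
and that $F-B$ changes by $16r^2s^4(\tau+O(\eta))$. Hence
\[
\frac{\Phi(t)}{4r^2s^4}=\text{const}+(X-\tau)^2+(Z+\tau)^2+4\tau+O(\eta).
\]
This function of $\tau$ is strictly convex. The minimizer is therefore unique, and it is $\tau=-1+(X-Z)/2+O(\eta)$. The point $\bw_1$ has the coordinates
\begin{equation}\label{eq-X1}
X_1=1+\frac{X+Z}2+O(\eta),\qquad Z_1=-1+\frac{X+Z}2+O(\eta).
\end{equation}

\textbf{Step 3.} Consider the step from $\bw_1$ along $\bu$. Here $r$ and $s$ denote the values at $\bw_1$, which differ from the previous ones by factors $1+O(s)$. Since $\|\Pi\bu\|\lesssim\eta r$ and $|t|\lesssim s$, the coordinates $z$ and $r$ change by $O(\eta rs)$. So $F-B$ changes by $O(\eta r^2s^4)$. By \eqref{eq-mono}, $B(\bw(t))\lesssim r^2s^4$, and hence $\xi(t)=\pm s+O(rs)$.

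Write the value of $\xi$ on $\bu$ as $-\sigma\mu$, where $\mu=1/\sqrt2+O(\eta)$. We have shown that $t$ lies in one of the two windows
\[
t=(2j+r\tau)s/\mu,\qquad j\in\{0,1\}.
\]
On these windows,
\begin{align*}
\xi(t)&=\sigma(1-2j)s+rs\big(X_1-\sigma\tau+O(\eta)\big),\\
J(t)&=2\sigma r^3s\big(Z_1+j+O(\eta)\big).
\end{align*}
Therefore, with the same constant for both values of $j$,
\[
\frac{\Phi(t)}{4r^2s^4}=\text{const}+(X_1-\sigma\tau)^2+(Z_1+j)^2+O(\eta).
\]
By \eqref{eq-X1}, $|Z_1+1|\le0.015+O(\eta)$. So the minimum is attained only in the window $j=1$, at the unique point $\tau=\sigma X_1+O(\eta)$. With respect to the sign $-\sigma$, the new point has the coordinates
\[
\hat X=O(\eta),\qquad\hat Z=-\frac{X+Z}2+O(\eta).
\]
Its coordinate $z$ is still positive, so it belongs to $\Omega_{-\sigma}$.

Altogether, $t_2=(2\sqrt2+O(\eta))s$, and both $-t_1/(\sqrt2\,rs)$ and $(r-\hat r)/(rs)$, taken over the whole half-sweep, are within $0.015+O(\eta)$ of $1$. This proves \eqref{eq-trap}.

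\textbf{Step 4.} At the points considered in \eqref{eq-local}, differentiation of \eqref{eq-F} with respect to $(y,z,r)$ gives
\[
\nabla F=8rs^3\big((X,\ \sigma Z,\ 2-X)+O(\eta)\big).
\]
At $\bw$, the ratio $\langle\nabla F,\bv\rangle^2/\|\nabla F\|^2$ is at least $(1.97^2/2)/4.05-O(\eta)$. At $\bw_1$, by \eqref{eq-X1}, the ratio $\langle\nabla F,\bu\rangle^2/\|\nabla F\|^2$ is at least $(0.985^2/2)/3.1-O(\eta)$. Both exceed $1/8$ for small $\eta$, which proves \eqref{eq-share}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-GP}}\label{subsec-proof}

\begin{proof}[Proof of Theorem \ref{thm-GP}]
\textbf{Step 1.} Let $(n,p)=(5,1)$, and define $\tens{A}$ by \eqref{eq-tensor} and \eqref{eq-F}. Lemmas \ref{lem-spiral} and \ref{lem-trap} give (i). Up to a common factor, the four derivatives $\partial_{1j}f$ are the inner products of $\nabla F(\bw)$ with the four directions. Since the rows of $\Q$ are orthonormal, the directions $\be$ satisfy
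\begin{equation}\label{eq-frame}
\sum_{\be}\be\be^\T=\matr{I}_3-\eta^2\bw\bw^\T.
\end{equation}
By \eqref{eq-share}, \eqref{eq-frame} and \eqref{eq-grad}, every iteration satisfies
\[
h_k'(0)^2\ge\frac18\sum_{j=2}^5(\partial_{1j}f(\Q_{k-1}))^2=\frac14\|\grad f(\Q_{k-1})\|^2.
\]
As $2/n<1/2$, this proves (ii).

\textbf{Step 2.} We prove (iii). Since $\bw\to0$, we have $f_*=L^2=\max f$. The polynomial $F$ vanishes only at $0$. Near $0$ it satisfies $F\gtrsim\|\bw\|^N$, because $F\gtrsim r^N+z^N$, and $F\gtrsim\xi^4$ when $|\xi|\ge2|r|$. The Bochnak--{\L}ojasiewicz inequality \cite{BL71} states that an analytic function with $F(0)=0$ satisfies $\|\bw\|\,\|\nabla F(\bw)\|\gtrsim|F(\bw)|$ near $0$. Hence $\|\nabla F\|\gtrsim F^{1-1/N}$ there.

If $f(\Q)$ is close to $L^2$, then $\bw$ is close to $0$. In that case $L^2-f(\Q)$ is comparable to $F(\bw)$, and $\|\grad f(\Q)\|$ is comparable to $\|\nabla F(\bw)\|$ by \eqref{eq-frame}. So \eqref{eq-loj} holds with $\zeta=1/N$.

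\textbf{Step 3.} For general $n\ge p+4$, take the form
\[
\tens{A}(x_1,\ldots,x_5)+L\sum_{i=6}^{p+4}x_i^d
\]
on $\RR^n$. Place the five columns constructed above in the positions $1,p+1,\ldots,p+4$. Place the coordinate vectors number $6,\ldots,p+4$ in the positions $2,\ldots,p$, and the remaining coordinate vectors last.

Consider a pair $(i,j)\in\mathcal{C}$ other than $(1,p+1),\ldots,(1,p+4)$. The tensor restricted to its two columns is diagonal, with entries $\lambda_i,\lambda_j$. If $j\le p$, then $\theta=0$ maximizes $h_k$, because the sum of the squared diagonal entries never exceeds the squared norm of this subtensor. If $j>p$, then $|\lambda_j|\le|\lambda_i|$. Thus $|\lambda_i\cos^d\theta+\lambda_j\sin^d\theta|\le|\lambda_i|$, and again $\theta=0$ maximizes $h_k$. These pairs therefore give zero angles and contribute nothing to \eqref{eq-grad}. So (i) and (ii) carry over.
\end{proof}

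\begin{remark}
For $m=2$, the polynomial \eqref{eq-F} is
\[
F=\big((y-r)^2-r^4\big)^2+(z^2-r^3y)^2+2r^8+2z^8.
\]
It gives tensors of order $8$ for all $q\ge5$. It also covers $\delta=0$. Thus JLROA-G and JLROA-C can have a continuum of accumulation points in order $8$, even along a run whose angles tend to zero.
\end{remark}

\section{Nonconvergence of JLROA-PC algorithm}\label{sec-PC}

Theorem \ref{thm-GP}(i) settles the cyclic ordering for $q>4$. This section treats the remaining exponents. The cyclic ordering also rotates in planes that carry almost none of the gradient, and for this reason a single valley is now enough.

\begin{theorem}\label{thm-PC}
Let $\delta>0$, let $\gamma$ have exponent $2<q\le4$, and let $n\ge p+4$. Let $m\ge6/(q-2)$ and $d\ge m+6$ be even. There exist a symmetric tensor $\tens{A}$ of order $d$ and $\Q_0\in\ON{n}$ such that the run of JLROA-PC from $\Q_0$ spirals.
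\end{theorem}

Note that $m\ge4$. We use the construction of Section \ref{subsec-red} with $N=m+6$ and the even polynomial
\begin{equation}\label{eq-F2}
F=J^2+r^6y^2+\frac8Nr^N,\qquad J=z^2-r^4-r^3y,
\end{equation}
which has degree $N$. In the coordinates $Y=\sigma y/s$ and $Z=\sigma J/(2r^3s)$, it becomes
\[
F=r^6s^2(4Z^2+Y^2)+\frac8Nr^N.
\]

\begin{lemma}\label{lem-trap2}
Under the assumptions of Theorem \ref{thm-PC}, let $F$ be as in \eqref{eq-F2}. If $\eta$ is small enough in terms of $m$, then the sets
\[
\Omega_\sigma=\{r>0,\ z>0,\ 1/3\le Y\le1,\ 0\le Z\le1\}
\]
form a trap.
\end{lemma}

\begin{proof}
Implicit constants depend only on $m$, and $\bar r\le\eta$ is chosen last. The set $\Omega_+$ contains points with arbitrarily small $r$. At points with $z>0$ and $Y,Z=O(1)$, we have $z=r^2(1+O(r))$, $\|\bw\|\le3r/2$ and $F\lesssim r^N=r^6s$.

Since $\delta>0$, the function $\rho(t)$ is at least a positive multiple of $|t|^q$. Moreover $N/q\ge5/2$. By \eqref{eq-mono}, every minimizer in a step from such a point therefore satisfies $|t|\le\eta r^2$, provided that $\bar r$ is small.

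As in Lemma \ref{lem-trap}, the expansions below hold together with two derivatives in the bounded variable $\tau$. By \eqref{eq-rho} and $s^q\le r^6s^2$, the term $\rho$ contributes $O(\eta r^6s^2)$ to them.

\textbf{Step 1.} In the step along $\bv$, we have $J(t)=J+\sqrt2\,\sigma r^2t\,(1+O(\eta))$. By \eqref{eq-mono}, $J(t)^2\lesssim r^6s^2+r^5s|t|$. Hence $|t|\lesssim rs$. On the window $t=\sqrt2\,rs\,\tau$,
\[
\frac{\Phi(t)}{r^6s^2}=\text{const}+4(Z+\tau)^2+8\tau+O(\eta).
\]
The unique minimizer is $\tau=-1-Z+O(\eta)$. The coordinate $r$ decreases by $(1+Z+O(\eta))rs$, and $\bw_1$ has the coordinates $Y_1=Y+O(\eta)$ and $Z_1=-1+O(\eta)$.

\textbf{Step 2.} In the step along $\bu$, the coordinates $z$ and $r$ change by $O(\eta r|t|)$. By \eqref{eq-mono}, $r^6y(t)^2\lesssim r^6s^2+r^6s|t|$. Hence $|t|\lesssim s$. On the window $t=\sqrt2\,s\,\tau$, we have $y(t)=\sigma s(Y-\tau+O(\eta))$ and $J(t)=\sigma r^3s(\tau-2+O(\eta))$. Therefore
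\[
\frac{\Phi(t)}{r^6s^2}=\text{const}+(\tau-2)^2+(Y-\tau)^2+O(\eta).
\]
The unique minimizer is $\tau=1+Y/2+O(\eta)$. With respect to the sign $-\sigma$, the new point has the coordinates
\[
\hat Y=1-\frac Y2+O(\eta),\qquad\hat Z=\frac12-\frac Y4+O(\eta).
\]
Its coordinate $z$ is positive, so it lies in $\Omega_{-\sigma}$. The two values of $\tau$ give \eqref{eq-trap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-PC}]
For $(n,p)=(5,1)$, combine Lemmas \ref{lem-spiral} and \ref{lem-trap2}. The general case follows by Step 3 in the proof of Theorem \ref{thm-GP}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
The ``if'' parts are Theorem \ref{thm-conv} and Proposition \ref{prop-PC}. For $q>4$, Theorem \ref{thm-GP} with an even $m\ge2/(q-4)$ gives nonconvergent runs of both algorithms. For $2<q\le4$, Theorem \ref{thm-PC} gives a nonconvergent run of JLROA-PC.
\end{proof}

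\begin{remark}
Our examples use special tensors and special starting points. Their order is even, is at least $8$, and grows as $q$ approaches the critical value. We do not determine the critical exponent for a fixed order, in particular for $d=3$ or $d=4$. The runs in Theorem \ref{thm-GP} are those obtained by scanning the pairs cyclically and skipping the ones that violate \eqref{eq-rule}. We do not know whether a larger exponent is admissible if the pair with the largest derivative is always selected.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AMA05}
P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, \emph{SIAM J. Optim.}, 16 (2005), pp. 531--547.

\bibitem{ABS13}
H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods, \emph{Math. Program.}, 137 (2013), pp. 91--129.

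\bibitem{BL71}
J. Bochnak and S. {\L}ojasiewicz, A converse of the Kuiper--Kuo theorem, in \emph{Proceedings of Liverpool Singularities Symposium I}, Lecture Notes in Math. 192, Springer, 1971, pp. 254--261.

\bibitem{BP22}
J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, \emph{Math. Program.}, 195 (2022), pp. 553--603.

\bibitem{CS09}
J. Chen and Y. Saad, On the tensor SVD and the optimal low rank orthogonal approximation of tensors, \emph{SIAM J. Matrix Anal. Appl.}, 30 (2009), pp. 1709--1734.

\bibitem{Com94}
P. Comon, Independent component analysis, a new concept?, \emph{Signal Processing}, 36 (1994), pp. 287--314.

\bibitem{IAV13}
M. Ishteva, P.-A. Absil and P. Van Dooren, Jacobi algorithm for the best low multilinear rank approximation of symmetric tensors, \emph{SIAM J. Matrix Anal. Appl.}, 34 (2013), pp. 651--672.

\bibitem{LCDU26}
J. Li, Z. Cai, W. Ding and K. Usevich, Globally convergent Jacobi-type algorithms for robust approximate diagonalization of higher-order cumulant tensors, arXiv:2610.16649, 2026.

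\bibitem{LUC18}
J. Li, K. Usevich and P. Comon, Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization, \emph{SIAM J. Matrix Anal. Appl.}, 39 (2018), pp. 1--22.

\bibitem{LUC19}
J. Li, K. Usevich and P. Comon, Jacobi-type algorithm for low rank orthogonal approximation of symmetric tensors and its convergence analysis, arXiv:1911.00659, 2019.

\bibitem{LUC20}
J. Li, K. Usevich and P. Comon, On the convergence of Jacobi-type algorithms for Independent Component Analysis, arXiv:1912.07194, 2019.

\bibitem{Pow73}
M. J. D. Powell, On search directions for minimization algorithms, \emph{Math. Program.}, 4 (1973), pp. 193--201.

\bibitem{SLN23}
Z. Sheng, J. Li and Q. Ni, Jacobi-type algorithms for homogeneous polynomial optimization on Stiefel manifolds with applications to tensor approximations, \emph{Math. Comp.}, 92 (2023), pp. 2217--2245.

\bibitem{ULC20}
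K. Usevich, J. Li and P. Comon, Approximate matrix and tensor diagonalization by unitary transformations: convergence of Jacobi-type algorithms, \emph{SIAM J. Optim.}, 30 (2020), pp. 2998--3028.

\end{thebibliography}

\end{document}
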